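# Age of Information in Ultra-Dense Multi-Channel CSMA Systems with Spatial Reuse: Mean-Field Analysis Without Fast Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the age of information (AoI) of carrier sense multiple access (CSMA) is analyzed for an Internet of Things (IoT) system with spatial reuse. Finite-state devices with rates in a fixed range share $M$ noisy channels on any conflict graph of maximum degree $O(M)$. Such a network can need exponential time to mix. It is shown that mean-field AoI formulas nevertheless hold for the protocols below, with a device-averaged error that vanishes as $M$ grows, uniformly in the number of devices.

First, from any initial state and over any horizon much longer than $\log M$, the AoI of a device is given by the single-device formula evaluated at the fraction of channels that it sees idle. This is proved for *gated* protocols, whose timers advance only on idle probes while the device is not transmitting. It is also proved for the three ungated policies of Zhou and Saad, when arrivals are fast enough or the network consists of large enough cells. Second, for gated protocols in steady state, the idle fractions concentrate around values given by a convex single-channel problem, which determines the AoI to within $O(M^{-1/2})$. Third, consider networks of cells of at least $M$ devices, with identical links, perfect feedback and fresh samples always available. There, tuned backoff counters come within a factor $1+\varepsilon$ of the best long-run AoI of centralized scheduling, once $M$ exceeds a threshold that does not depend on the number of cells.

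**Index Terms:** Age of information, CSMA, conflict graph, mean field, hard-core model.

## I. Introduction

Time-critical IoT applications need fresh updates from very many devices that cannot be scheduled centrally. Zhou and Saad [1] asked what AoI such a system achieves under CSMA over noisy channels, with and without feedback. They derived closed forms for $N$ devices sharing $M=N/\gamma$ channels, when every device hears every other. A deployment that covers an area is different. Channels are reused in space, and $N$ can be arbitrarily large compared with $M$.

Earlier work falls into two groups. The first studies AoI in a single collision domain. It includes exact analysis [2], mean-field and fluid analysis [1], [3], [4], [5], and protocols that imitate centralized schedulers [6]. Even in one collision domain, a unique fixed point does not always justify a mean-field approximation [7].

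The second group studies CSMA on conflict graphs, starting from the product form of [8]. Here a channel can lock into one activity pattern and starve the other devices. Liew et al. [9] analyzed regular topologies and graphs that are colorable with the available channels, and suggested that enough channels decouple neighboring links. Zocca [10] showed that starvation can persist with several channels at high activation rates. Huang and Lin [11] averaged it out with virtual channels, many of which a link may hold at once. Cecchi et al. [12] proved a mean-field limit for one channel and a fixed finite graph of device classes, and justified its steady state for complete graphs.

To our knowledge, no mean-field theorem for the AoI has been proved uniformly over conflict graphs. The usual route through a global attractor and fast convergence is closed, because the mixing time can be exponential in $N/M$ (Section IV).

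Our main contribution is a mean-field theory that does not need fast mixing. It covers every conflict graph of maximum degree at most $\gamma M$, for any fixed $\gamma$, and devices with boundedly many states and rates in a fixed range. All errors are averaged over the devices.

- **Finite horizons (Theorem 1).** From any initial state, the AoI obeys the single-device formula at the locally observed idle fraction. This holds for all gated protocols, and for the policies of [1] under an explicit condition on the arrival rate or on the cell sizes.
- **Steady state (Theorem 2).** For gated protocols, the idle fractions are deterministic up to mean-square error $O(1/M)$, and a convex problem identifies them.
- **Optimality (Theorem 3).** In networks of cells of at least $M$ devices, with identical links, feedback and fresh samples, tuned CSMA attains the centralized long-run optimum as $M\to\infty$, uniformly in the number of cells.

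Several ideas are borrowed. Lemma 1 compares a forward and a backward description of a trajectory, as in fluctuation theorems [13]. Lemma 2 is a counterclockwise property in the sense of Angeli [14]. Entropy is used to analyze chains before they mix in [15]. Theorem 2 draws on hard-core models of color classes [16], sequential entropy counting [17], and martingale analyses of sequential coloring [18]. The tuning in Theorem 3 uses the entropy regularization of Jiang and Walrand [19].

Section II gives the model. Sections III, IV and V state the three theorems, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

### A. CSMA-Type Random Channel Access

Devices $1,\dots,N$ are the vertices of a conflict graph $G$ of maximum degree at most $\gamma M$. Let $\Gamma_i$ consist of $i$ and its neighbors. A transmitting device holds one of the $M$ channels, and neighbors never hold the same channel. Sensing is instantaneous, as in [1].

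A channel is *idle for $i$* if no neighbor of $i$ holds it. In particular, a channel held by $i$ is idle for $i$. Let $A_i(t)$ be the number of such channels, and let $a_i(t)=A_i(t)/M$ be the *idle fraction*.

In a *cell network*, the devices are partitioned into cells, and $\Gamma_i=\Gamma_j$ whenever $i$ and $j$ share a cell. Each cell is then a collision domain as in [1], and any pattern of conflicts between cells is allowed within the degree bound.

### B. State Transitions of Each IoT Device

The state $q_i(t)$ of a device is an *off state* or a *service state*. Each transition, including a self-transition, has a nominal rate and is of one of two kinds.

- A *free* transition occurs at its nominal rate.
- For a *sensed* transition, the device probes a uniformly random channel at the nominal rate, and the transition occurs if that channel is idle.

Every transition from an off state to a service state is sensed, and the device holds the probed channel until it returns to an off state. Every transition from a service state is free. A transition may *refresh* the stored packet, *deliver* it, or do both in that order.

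Devices may differ. Each has at most $\kappa$ transitions, with nominal rates in $[1/\kappa,\kappa]$. Its transition graph is strongly connected, has states of both kinds, and has a refreshing and a delivering transition. Throughout, $c,C,\alpha$ are positive constants that depend only on $\gamma$ and $\kappa$ and may change from line to line.

A device is **gated** if every transition from an off state to a different state is sensed. This is the multi-channel form of freezing a timer while the medium is busy. It allows backoff counters, retry limits and phase-type transmission times.

The **three-state device** of [1] has off states $I,W$ and service state $S$. Packets arrive at rate $\lambda$. An arrival refreshes the packet and moves $I$ to $W$. Arrivals also refresh the packet in $W$, and they do so in $S$ with preemption (WP) but not without it (WOP). The transition $W\to S$ is sensed, with nominal rate $w$. Transmissions end at rate $\mu$ and succeed with probability $p$. A success delivers the packet and leads to $I$. A failure leads to $I$, $W$ or $S$ under policy (I), (W) or (S), respectively. Only policy (I) works without feedback.

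In [1] the transition $I\to W$ is free, and we call that device *ungated*. In its *gated* variant, a device woken by an arrival probes a channel and stays in $I$ if the channel is busy.

### C. Average AoI Metric

Following [20], device $i$ carries the receiver's age $z_0=\Delta_i(t)$ and the age $z_1\le z_0$ of its stored packet. Both start at zero and grow at unit rate. A refresh sets $z_1=0$, and a delivery sets $z_0=z_1$. We write

$$\bar\Delta_i(T)=\frac1T\int_0^T\mathbb E\Delta_i(t)\,dt,\qquad \bar\Delta_i=\limsup_{T\to\infty}\bar\Delta_i(T).$$

## III. Average AoI Analysis

### A. Preliminaries on the Decoupled Device

Suppose that every probe succeeds independently with a fixed probability $a$. Let $Q_i(a)$ be the generator of the resulting state process. For $a>0$, let $\pi_i(a)$ be its stationary law and $F_i(a)$ its long-run average AoI. For a distribution $x$ on the states, $x_S$ denotes the total mass of the service states.

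For a three-state device, put $k=wa$. Put $\ell=\lambda$ if it is ungated and $\ell=\lambda a$ if it is gated. Under policy (W),

$$F(a)=\frac1\ell+\frac1p\Big(\frac1k+\frac1\mu\Big)-\frac{\ell+k+\mu}{\ell k+\ell\mu+k\mu p}+Y, \tag{1}$$

$$Y_{\rm WP}=\frac{\lambda+k+\mu}{(\lambda+\mu)(\lambda+k)-k\mu(1-p)},\qquad Y_{\rm WOP}=\frac{\lambda+k+\mu}{\mu(\lambda+kp)}.$$

For policy (S), replace $(\mu,p)$ by $(\mu p,1)$. For policy (I), evaluate (1) at $p=1$ and add $(\frac1p-1)(\frac1\ell+\frac1k+\frac1\mu)$.

When $\ell=\lambda$, these are the six formulas of [1, Theorem 1]. The terms other than $Y$ equal $\mathbb EX^2/(2\mathbb EX)$, where $X$ is the time between deliveries. Hence $Y$ is the mean age of a delivered packet. That age does not depend on $\ell$, so the formulas hold for every $\ell$.

### B. Characterization of Average AoI on a Conflict Graph

**Theorem 1.** *Assume one of the following.*

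*(A) Every device is gated, or is an ungated three-state device with $\lambda^2\ge w(\lambda+w+\mu)$.*

*(B) The network is a cell network of ungated three-state devices with common $\lambda,\mu,w$, and every cell has at least $\big(1+(1+\mu/\lambda)^2\big)M$ devices.*

*Then there is $a_0=a_0(\gamma,\kappa)>0$ such that, from every initial state and for all $T\ge1$,*

$$\frac1N\sum_{i=1}^N\left|\bar\Delta_i(T)-\frac1T\int_0^T\mathbb E\,F_i\big(\max\{a_i(t),a_0\}\big)\,dt\right|\le C\left(M^{-\alpha}+\sqrt{\frac{\log 2M}{T}}\right).$$

*Proof:* This is proved in Appendix D. ∎

Neither the error nor the horizon depends on $N$, and no stationary distribution is used. The floor $a_0$ only removes the singularity of $F_i$ at zero. For $t\ge1$ it is active with probability at most $e^{-cM}$.

The main obstacle is that the idle fractions might oscillate, in which case a formula derived for constant $a$ would not apply. Two opposing inequalities exclude this.

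The first says that, on the whole, devices cannot take channels when they are plentiful and return them when they are scarce. For integers $A\ge1$, put

$$\varphi(A)=\mathbb E\log\big(1+{\rm Bin}(A-1,\tfrac12)\big),\qquad g(a)=\varphi(Ma)-\varphi(M),$$

and set $g(0)=0$. Jensen's inequality, applied to $1+{\rm Bin}(A-1,\frac12)$ and to its reciprocal, gives $\log\frac A2\le\varphi(A)\le\log\frac{A+1}2$. Therefore

$$|g(a)|\le\log M,\qquad |g(a)-\log a|\le\frac1{Ma}\quad(a\ge 1/M). \tag{2}$$

Let $J_i(a,q)=(Q_i(a)\mathbf 1_S)(q)$, where $\mathbf 1_S$ is the indicator of the service states. This is the rate of entering service minus the rate of leaving it.

**Lemma 1.** *For all devices of Section II, gated or not, and every initial state,*

$$\sum_i\int_0^T\mathbb E\big[g(a_i)\,J_i(a_i,q_i)\big]\,dt\le \frac{2\kappa^2NT}{M}+N\log M .$$

*Proof:* This is proved in Appendix B. ∎

The second inequality says that a device exposed to an oscillating idle fraction does exactly what Lemma 1 forbids.

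**Lemma 2.** *Let $0<a_0\le\bar a\le1$. Consider a gated device, or an ungated three-state device with $\lambda^2\ge w\bar a(\lambda+w\bar a+\mu)$. For every measurable $a(t)\in[a_0,\bar a]$ and every probability solution of $\dot x=xQ(a(t))$,*

$$\int_0^T\dot x_S\log a\,dt\ge c\int_0^T\|\dot x\|^2dt-C,$$

*where $c,C$ depend only on $\kappa$ and $a_0$.*

*Proof:* This is proved in Appendix C. ∎

## IV. Mean-Field Analysis for Dense IoT

We now identify the idle fractions in steady state. In this section all devices are gated. Define

$$\rho_i=\frac{\pi_i(1)_S}{1-\pi_i(1)_S}\in[c,C].$$

For example, $\rho_i=[\mu p(1/\lambda+1/w)]^{-1}$ under policy (S). Let $\sigma_i$ be the channel held by $i$, with $\sigma_i=0$ if it holds none. The following is a multi-channel version of the classical product form [8], [9].

**Lemma 3.** *The stationary law of $\sigma$ on feasible configurations is*

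$$\Pi(\sigma)=\frac{\mathcal W(\sigma)}{Z_M},\qquad \mathcal W(\sigma)=\prod_{i:\sigma_i\ne0}\frac{\rho_i}{M},\qquad Z_M=\sum_\sigma\mathcal W(\sigma).$$

*Proof:* Give an off state $q$ of device $i$ the weight $\pi_i(1)_q$. Give each pair of a service state $q$ and a channel the weight $\pi_i(1)_q/M$. Fix all other devices, which fixes $a_i$. The balance equations of device $i$ are then those of $\pi_i(1)Q_i(1)=0$, multiplied by $a_i$ at off states and by $1/M$ at service states. So the product of the weights is invariant.

The chain is irreducible. Indeed, all devices can leave service and then move to their targets one at a time, those with off targets first. Summing over the internal states gives $\Pi$. ∎

For $y\in(0,\infty)^N$, consider a *single* channel with fugacities $\zeta_i=\rho_iy_i/M$. Its hard-core law on the independent sets of $G$ is $\nu(I)=\prod_{i\in I}\zeta_i/Z(\zeta)$, where $Z(\zeta)$ normalizes. Put $\psi(y)=y-1-\log y$ and

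$$\Phi(y)=M\log Z(\zeta)+\sum_i\psi(y_i). \tag{3}$$

As a function of $(\log y_i)_i$, $\Phi$ is strictly convex and coercive. From now on, $y$ is its unique minimizer, $\Phi^*=\Phi(y)$, and

$$a_i^*=\nu(I\cap\Gamma_i=\emptyset).$$

Since $\nu(i\in I)=\zeta_ia_i^*$, the first-order condition that characterizes $y$ reads

$$M\nu(i\in I)+y_i=1,\qquad\text{that is,}\qquad y_i=\frac1{1+\rho_ia_i^*}. \tag{4}$$

**Theorem 2.** *If all devices are gated, then $|\log Z_M-\Phi^*|\le CN/M$, and*

$$\frac1N\sum_i\mathbb E_\Pi(a_i-a_i^*)^2\le\frac CM,\qquad \frac1N\sum_i\big|\bar\Delta_i-F_i(a_i^*)\big|\le\frac C{\sqrt M}.$$

*Proof:* This is proved in Appendix E. ∎

For $N=\gamma M$ identical devices on a complete graph, (4) gives $a^*=1-\gamma x_S^*$ with $x_S^*=1-y$. This is the relation used in [1]. For identical devices on a vertex-transitive graph, the bounds hold for every device.

*Remark (slow mixing occurs under these hypotheses).* Take a bounded-degree bipartite graph with $L$ cells on each side and an automorphism that swaps the sides. Suppose that any two sets of more than $L/10$ cells on opposite sides are joined by an edge. The double cover of a good expander has these properties. Place $2M$ identical gated devices with $\rho_i=16$ in each cell.

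Given the other channels, the cells using channel 1 follow a hard-core law with fugacities in $[16,32]$. Sets with equally many cells on both sides therefore have probability at most $4^L32^{L/5}/16^L=2^{-L}$. The majority side can change only through such a set, and channel 1 changes at rate at most $CL$. Hence the mixing time is at least $c2^L/L$ for large $L=N/(4M)$.

## V. Optimal Average AoI

Consider a cell network with common $\mu$ and $p$ and with perfect feedback. Suppose that fresh samples are always available and preempt the packet in service, which is the limit $\lambda\to\infty$ of scheme WP. The AoI of a transmitting device then drops to zero at rate $\mu p$.

A *centralized scheduler* observes the whole past and chooses a feasible configuration $\sigma(t)$ at every instant. Let $\bar\Delta_{\rm opt}$ be the infimum, over such schedulers, of $\liminf_{T\to\infty}\frac1N\sum_i\bar\Delta_i(T)$.

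In *$K$-counter CSMA*, a device probes random channels at a fixed rate. On its $K$-th idle probe it takes the probed channel. It keeps that channel until a success, as in policy (S), and then restarts the count.

**Theorem 3.** *For all $\gamma$ and $\varepsilon>0$ there are $K$ and $M_0$ with the following property. Let $M\ge M_0$, and consider any such cell network with maximum degree at most $\gamma M$ and at least $M$ devices per cell. Then there are probing rates, one per cell, for which $K$-counter CSMA satisfies*

$$\frac1N\sum_i\bar\Delta_i\le(1+\varepsilon)\,\bar\Delta_{\rm opt}.$$

*Proof:* This is proved in Appendix F. ∎

The rates depend on the network. Once they are set, no frequency plan and no messages between devices are needed.

## VI. Conclusion

On conflict graphs of degree $O(M)$, many channels make the mean-field description of the AoI accurate on average over the devices, even when the network mixes exponentially slowly. For gated protocols we obtained both a finite-horizon law and a deterministic steady state. In the cell networks of Section V, this leads to asymptotic optimality among centralized schedulers.

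Several questions remain open. For the ungated policies of [1], we have not removed conditions (A) and (B), and we have not identified the stationary idle fractions. Theorems 2 and 3 do not say that the steady state is reached quickly, or that (3) and the probing rates can be computed efficiently. The constants have not been optimized and can be large.

## Appendix

### A. Two Auxiliary Lemmas

We drive each transition of each device by its own Poisson clock. Each ring of a sensed clock carries an independent uniform channel. A ring is ignored unless the device is in the source state of that transition.

**Lemma 4.** *There is $a_0=a_0(\gamma,\kappa)>0$ such that, from every initial state, $\Pr(a_i(t)<a_0)\le e^{-cM}$ for $t\ge1$, and $\mathbb E\Delta_i(t)^2\le C$ for $t\ge0$.*

*Proof:* Condition on the past at time $t$. At least $M/2$ channels are each held by at most $2\gamma$ neighbors of $i$. Call such a channel *cleared* if both of the following happen.

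- During $(t,t+\frac12]$, the free clocks of each of these holders ring exactly along a fixed shortest path out of service.
- During $(t,t+1]$, no sensed clock of a neighbor of $i$ rings with this channel.

These events are independent across channels and independent of the clocks of $i$. Each has probability at least $c$. A cleared channel is idle for $i$ throughout $[t+\frac12,t+1]$, so a Chernoff bound proves the first claim.

With probability at least $c$, the clocks of $i$ ring only once in $(t,t+1]$, in its second half, for a prescribed transition, and with a cleared channel if one is needed. From any state, some path of at most $2\kappa$ transitions refreshes and then delivers. Thus each time block of length $2\kappa$ contains a refresh followed by a delivery with conditional probability at least $c$. So $\Delta_i(t)$ has a uniform exponential tail. ∎

Below we may decrease $a_0$, keeping it dependent only on $\gamma$ and $\kappa$.

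**Lemma 5.** *$F_i$ is $C$-Lipschitz on $[a_0,1]$. For every adapted process $b(t)\in[a_0,1]$ with uniformly Lipschitz paths,*

$$\left|\int_0^T\mathbb E[\Delta_i-F_i(b)]\,dt\right|\le C+C\int_0^T\Big(\mathbb E\big[(a_i-b)^2+\dot b^2\big]\Big)^{1/2}dt .$$

*Proof:* Let $\mathcal L_a=\mathcal L^0+a\mathcal L^1$ be the generator of $(q,z_0,z_1)$ for the decoupled device. It preserves the finite-dimensional space of functions that are affine in $(z_0,z_1)$ for each $q$.

Fix $a\ge a_0$. Run two copies independently until their states meet, and together afterwards. They coincide after the next refresh and a subsequent delivery, and this time has an exponential tail. Hence $e^{t\mathcal L_a}\to0$ on this space modulo constants, and $\mathcal L_a$ is invertible on the quotient.

So there is an affine $h_a$, normalized to vanish at one fixed point, for which $\mathcal L_ah_a+z_0$ is constant. By Dynkin's formula the constant is $F_i(a)$. There are finitely many transition graphs, and the rates range over a compact set. Cramer's rule therefore bounds $F_i(a)$, the coefficients of $h_a$, and their derivatives in $a$ by $C$.

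In the network, the drift of $h_{b(t)}(q_i,z_0,z_1)$ is

$$F_i(b)-z_0+(a_i-b)\mathcal L^1h_b+\dot b\,\partial_bh_b .$$

The last two terms are at most $C(|a_i-b|+|\dot b|)(1+z_0)$ in absolute value. Integrate, and apply the Cauchy–Schwarz inequality and Lemma 4. ∎

### B. Proof of Lemma 1

Associate an *interval* with each sensed transition that occurs. It is the service period if the transition starts one, and a single instant otherwise. Label the interval with the probed channel. Services in progress at time $0$ also count as intervals, with an end but no start.

Fix a division of the channels into *visible* and *hidden* ones, and write $A_i=A_i^v+A_i^h$ accordingly. We define a sub-probability law $\mathsf R$ on labeled trajectories over $[0,T]$ in two passes.

*Forward pass.* Start from the initial state with the hidden labels erased. Free transitions, and sensed transitions on visible channels, occur at their true rates. A sensed transition of nominal rate $r$ occurs with the tag "hidden", and with no label, at rate $r(A_i^v+1)/M$. These rates do not need the hidden labels.

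*Backward pass.* Label the hidden intervals in decreasing order of their ends, beginning with the services in progress at $T$. Choose each label uniformly among the hidden channels not used by an overlapping, already labeled interval of a neighbor. Abort if there is none.

Consider a true trajectory and an interval of device $i$ that ends at $u<T$. The overlapping intervals already labeled are exactly those in progress at $u$, so there are $A_i^h(u)$ choices. For a service in progress at $T$, we bound the number of choices by the number of hidden channels. That is, we count it as ending with $A_i=M$.

Under the true law $\mathsf P$, each idle hidden label occurs at rate $r/M$. Let $r_i(t)\le\kappa^2$ be the total nominal rate of the sensed transitions from $q_i(t)$. Comparing path densities gives

$$\log\frac{d\mathsf P}{d\mathsf R}\le\sum_{\text{hidden ends}}\log A_i^h-\sum_{\text{hidden starts}}\log(A_i^v+1)+\sum_i\int_0^T\frac{r_i}M\big(A_i^v+1-A_i^h\big)\,dt .$$

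The left side has nonnegative mean under $\mathsf P$, because $\mathsf R$ has mass at most one.

Now hide each channel independently with probability $\frac12$, independently of the trajectory. Given that the channel of an interval is hidden, both $A_i^h$ and $A_i^v+1$ have the law of $1+{\rm Bin}(A_i-1,\frac12)$ at either endpoint. In the integral, $A_i^v+1-A_i^h$ has mean $1$. Averaging gives

$$\mathbb E\Big[\sum_{\text{starts}}\varphi(A_i)-\sum_{\text{ends}}\varphi(A_i)\Big]\le\frac{2\kappa^2NT}M .$$

Ends outnumber starts by at most $N$, so replacing $\varphi(A_i)$ by $g(a_i)$ costs at most $N\varphi(M)\le N\log M$. Single instants cancel, and the ends at $T$ contribute $g(1)=0$. Replacing the remaining starts and ends by their compensators proves the lemma. ∎

### C. Proof of Lemma 2

*1) Gated devices.* The matrix $Q(a)$ is $Q(1)$ with its off rows multiplied by $a$. Hence $\pi(a)_q\propto\pi(1)_q\,a^{\mathbf 1_S(q)}$. Let $H=\sum_qx_q\log(x_q/\pi(1)_q)$, which is bounded, and let $f_q=x_q/\pi(a)_q$. For almost every $t>0$,

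$$\dot x_S\log a-\dot H=-\sum_q\dot x_q\log f_q=\sum_{q\ne q'}\pi(a)_q\,Q(a)_{qq'}\Big(f_q\log\frac{f_q}{f_{q'}}-f_q+f_{q'}\Big).$$

The bracket is at least $(\sqrt{f_q}-\sqrt{f_{q'}})^2$. Since $f$ is bounded and the transition graph is strongly connected, the sum is at least $c\|x-\pi(a)\|^2\ge c\|\dot x\|^2$. Integration proves the claim.

*2) Ungated three-state devices.* Let $(\eta,\beta)$ be $(\mu,\mu)$, $(\mu,\mu p)$ or $(\mu p,\mu p)$ under policy (I), (W) or (S). With $k=wa\le\bar k=w\bar a$,

$$\dot x_S=kx_W-\eta x_S,\qquad \dot x_I=\beta x_S-\lambda x_I .$$

Put

$$v=1-(1+\lambda/\beta)x_I=x_W+\dot x_I/\beta,\qquad \bar s=\frac{\bar k}{\bar k+\eta},\qquad v_0=1-\bar s(1+\beta/\lambda).$$

As $\beta\le\eta\le\mu$, the hypothesis gives $\lambda^2\eta\ge\beta\bar k(\lambda+\bar k+\eta)$. This is equivalent to

$$\lambda^2v_0\ge\beta\bar k. \tag{5}$$

Comparison of differential equations gives $x_S\le\bar s+Ce^{-ct}$ and $x_I\le\beta\bar s/\lambda+Ce^{-ct}$. Also $x_S\ge c$ for $t\ge1$. So there are constants $\delta\in(0,1)$ and $t_0$ such that, for $t\ge t_0$,

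$$\max\{kx_W,\eta x_S\}\le(1-\delta)\bar k,\qquad \min\{x_W,v\}\ge(1-\delta/2)v_0 .$$

The interval $[0,t_0]$ contributes $O(1)$ to both sides of the lemma, so we integrate over $[t_0,T]$. Using $-\dot x_S=\dot x_W+\dot x_I$,

$$\dot x_S\log a=\dot x_S\log\frac{kx_W}{\eta x_S}+\dot x_I\log\frac{x_W}{v}+\Big[\dot x_S\log\frac{\eta x_S}{w}+\dot x_W\log x_W+\dot x_I\log v\Big].$$

The bracket is the time derivative of a bounded function. The first term is at least $\dot x_S^2/((1-\delta)\bar k)$. The second is at least $-\dot x_I^2/(\beta(1-\delta/2)v_0)$.

From $\ddot x_I=\beta\dot x_S-\lambda\dot x_I$ we get $\frac d{dt}\dot x_I^2\le\beta^2\dot x_S^2/\lambda-\lambda\dot x_I^2$. Thus

$$\int\dot x_I^2\le\frac{\beta^2}{\lambda^2}\int\dot x_S^2+C. \tag{6}$$

Together with (5), this yields

$$\int\dot x_S\log a\ge\frac1{\bar k}\Big(\frac1{1-\delta}-\frac1{1-\delta/2}\Big)\int\dot x_S^2-C .$$

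Since $\|\dot x\|^2\le C(\dot x_S^2+\dot x_I^2)$, a second use of (6) finishes the proof. ∎

### D. Proof of Theorem 1

*1) Range of the idle fraction.* In case (A), put $\bar a=1$. In case (B), put $r=\mu/\lambda$, $R=1+r+r^2$ and $\bar a=\min\{1,\mu/(wR)\}$. Then

$$\frac{w\bar a(\lambda+w\bar a+\mu)}{\lambda^2}\le\frac{r+r^2+r^2/R}{R}\le1 .$$

So Lemma 2 applies in both cases. Take $a_0\le\bar a$, and let $\tilde a$ denote the point of $[a_0,\bar a]$ nearest to $a$. We claim that

$$\mathbb E|a_i(t)-\tilde a_i(t)|\le C\big(M^{-1/2}+e^{-ct}\big). \tag{7}$$

Lemma 4 handles values below $a_0$. For values above $\bar a$ in case (B), let $N_I,N_W,N_S$ count the states in the cell of $i$. Let $B$ count the channels held by no device of $\Gamma_i$, so that $A_i\le B+1$. Put

$$\xi_1=(N_I/M-r)^+,\qquad \xi_2=\big(B/M-\mu/(wR)\big)^+ .$$

Since $N_S\le M$, the count $N_I$ rises at rate at most $\mu M$, and it falls at rate $\lambda N_I$. The cell size gives $N_W/M\ge R-\xi_1$. The count $B$ rises only when the sole holder of a channel in $\Gamma_i$ releases it, so at rate at most $\mu M$. It falls at rate at least $wN_WB/M$. Both counts have unit jumps, at total rate at most $CM$.

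The drift of $\xi_1^2$ is therefore at most $-2\lambda\xi_1^2+C/M$. The drift of $\xi_2^2$ is at most

$$-2wR\xi_2^2+2w\xi_1\xi_2+C/M\le-w\xi_2^2+w\xi_1^2+C/M .$$

Hence $\mathbb E\xi_2^2\le C(1/M+e^{-ct})$, which proves (7).

*2) A device hardly affects its own idle fraction.* Fix $i$ and drop the index. Let $x(t)$ be the random solution of $\dot x=xQ(\tilde a(t))$ that starts from the point mass at $q(0)$. Put $f(a,q)=J(\tilde a,q)\log\tilde a$. This function is bounded and Lipschitz in $a$, and $\sum_qx_qf(a,q)=\dot x_S\log\tilde a$. We claim that

$$\big|\mathbb Ef(a(t),q(t))-\mathbb E[\dot x_S(t)\log\tilde a(t)]\big|\le C\big(M^{-\alpha}+e^{-ct}\big). \tag{8}$$

Let $u=(t-\tau)^+$. From time $u$, run a second network with the same clocks and with device $i$ deleted. Let $D$ count the other devices whose state or channel differs between the two networks.

A new difference requires a probe of a channel held by a neighbor that is either $i$ or a differing device. Thus $D$ increases at rate at most $\gamma\kappa^2(2D+1)$, and $\mathbb ED\le e^{C\tau}$ on $[u,t]$. The two sets of channels idle for $i$ differ in at most $2D$ elements. In particular, the idle fraction $a^\circ$ in the second network satisfies $\mathbb E|a-a^\circ|\le2e^{C\tau}/M$.

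Let $q^\circ$ start at $q(u)$, use the clocks of $i$, and probe the second network without affecting it. Then $\Pr(q^\circ(t)\ne q(t))\le C\tau e^{C\tau}/M$. Given the past at $u$ and the clocks of all other devices, $q^\circ$ is Markov with generator $Q(a^\circ(\cdot))$. Write $x^\circ$ for its conditional law, so that

$$\mathbb Ef(a^\circ(t),q^\circ(t))=\mathbb E\sum_qx_q^\circ(t)f(a^\circ(t),q).$$

Over any unit interval, the transition matrix generated by $Q(\tilde a(\cdot))$ has all entries at least $c$. It therefore contracts vectors with zero sum. Variation of constants gives

$$\|x^\circ(t)-x(t)\|\le Ce^{-c\tau}+C\int_u^te^{-c(t-s)}|a^\circ(s)-\tilde a(s)|\,ds,$$

where the first term can be omitted if $u=0$. Take $\tau$ to be a small constant times $\log M$, and use (7). This proves (8).

*3) Combining the two inequalities.* By (2),

$$|g(a)J(a,q)-f(a,q)|\le C\big(1/M+|a-\tilde a|+\mathbf 1\{a<a_0\}\log2M\big).$$

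So Lemma 1, Lemma 4, (7) and (8) bound $\sum_i\mathbb E\int_0^T\dot x_{i,S}\log\tilde a_i\,dt$ above by $CN(TM^{-\alpha}+\log2M)$. Applying Lemma 2 along each path gives

$$\sum_i\mathbb E\int_0^T\|\dot x_i\|^2dt\le CN\big(TM^{-\alpha}+\log2M\big). \tag{9}$$

*4) Passing to the AoI.* The function $s(a)=\pi(a)_S$ has the form $\rho a/(1+\rho a)$ for a gated device. For an ungated three-state device it equals $(1+\beta/\lambda+\eta/(wa))^{-1}$. In both cases $s'\ge c$ on $[a_0,1]$. Define $b(t)\in[a_0,1]$ by letting $s(b(t))$ be the point of $[s(a_0),s(1)]$ nearest to $x_S(t)$.

We have $\dot x=(x-\pi(\tilde a))Q(\tilde a)$, and $Q(\tilde a)$ has a bounded inverse on vectors with zero sum. Hence

$$|b-\tilde a|+|\dot b|\le C\|\dot x\| .$$

By (7) and (9), the average of $\mathbb E[(a_i-b_i)^2+\dot b_i^2]$ over $i$ and $t\in[0,T]$ is at most $C(M^{-\alpha}+T^{-1}\log2M)$. Also $|F_i(b_i)-F_i(\max\{a_i,a_0\})|\le C|b_i-a_i|$. Lemma 5 and the Cauchy–Schwarz inequality now give the theorem, with $\alpha$ halved. ∎

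### E. Proof of Theorem 2

Let $\rho=\max_i\rho_i$. By (4), $1/(1+\rho)\le y_i\le1$. Fix any ordering of the devices, and put

$$\theta_i(I)=\nu\big(i\in I\mid I\cap\{1,\dots,i-1\}\big)\le\frac{\zeta_i}{1+\zeta_i}\le\frac\rho M .$$

For independent sets $I_1,\dots,I_M$, write $\theta_{im}=\theta_i(I_m)$ and $\Theta_i=\sum_{m=1}^M\theta_{im}$.

*1) Lower bound on $Z_M$.* We build $I_1,\dots,I_M$ and a configuration $\sigma$ one device at a time.

- If $\Theta_i\le1$, add $i$ to at most one set, choosing $I_m$ with probability $\theta_{im}$. Let $\sigma_i$ be the chosen index, or $0$ if there is none.
- If $\Theta_i>1$, add $i$ to each $I_m$ independently with probability $\theta_{im}$, and let $\sigma_i=0$.

The configuration $\sigma$ is feasible, and each $I_m$ has exactly the law $\nu$. By (4), $u_i=1-\Theta_i$ has mean $y_i$.

To bound its variance, use the martingale expansion under $\nu$,

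$$\theta_i(I)-\mathbb E_\nu\theta_i=\sum_{j<i}D_j(I)\big(\mathbf 1\{j\in I\}-\theta_j(I)\big),$$

where $D_j$ depends only on $I\cap\{1,\dots,j-1\}$. Sum this identity over $I_1,\dots,I_M$. The terms indexed by $j$ are then martingale differences for our construction. Under either rule, the $j$-th has conditional variance at most $\sum_mD_j(I_m)^2\theta_{jm}$. Since $1-\theta_j\ge1/(1+\rho)$,

$${\rm Var}(u_i)\le M\sum_{j<i}\mathbb E_\nu[D_j^2\theta_j]\le M(1+\rho)\,{\rm Var}_\nu(\theta_i)\le\frac CM. \tag{10}$$

Put $U_i=\sum_m\theta_{im}\log(\zeta_i/\theta_{im})\in[0,\rho]$. The chain rule for entropy gives

$$\log Z(\zeta)=\sum_i\mathbb E_\nu\big[\theta_i\log(\zeta_i/\theta_i)-(1-\theta_i)\log(1-\theta_i)\big].$$

As $-(1-\theta)\log(1-\theta)\le\theta$ and $\mathbb E\Theta_i=1-y_i$, it follows that

$$\Phi^*\le\sum_i(\mathbb EU_i-\log y_i).$$

The Gibbs variational principle gives $\log Z_M\ge\mathbb E\log\mathcal W(\sigma)+H(\sigma)$, where $H$ is entropy. Apply the chain rule to $H(\sigma)$, and condition each $\sigma_i$ on the entire past of the construction, which can only reduce entropy. We obtain

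$$\log Z_M\ge\sum_i\mathbb E\Big[\mathbf 1\{u_i\ge0\}\Big(U_i-\log y_i-u_i\log\frac{u_i}{y_i}\Big)\Big].$$

For every real $u$, we have $\mathbf 1\{u\ge0\}\,u\log(u/y_i)\le u(u-y_i)/y_i$. At $u=u_i$, the right side has mean ${\rm Var}(u_i)/y_i$. Also $\Pr(u_i<0)\le{\rm Var}(u_i)/y_i^2$. So (10) gives

$$\log Z_M\ge\Phi^*-CN/M. \tag{11}$$

*2) Upper bound with a remainder.* Now let $\sigma$ be any feasible configuration, with $I_m=\{i:\sigma_i=m\}$. Put $\theta_{i0}=y_i$ and $R_i=y_i+\Theta_i$. Then $\hat\Pi(\sigma)=\prod_i\theta_{i\sigma_i}/R_i$ is a probability law on feasible configurations. We have

$$\mathcal W(\sigma)=Z(\zeta)^M\prod_{m=1}^M\nu(I_m)\prod_{i:\sigma_i\ne0}y_i^{-1}.$$

Expand each $\nu(I_m)$ into conditional probabilities, and use $\sum_{m\ge1,\,m\ne\sigma_i}\log(1-\theta_{im})=-\Theta_i+O(1/M)$. Uniformly in $\sigma$, this gives

$$\log\mathcal W(\sigma)=\Phi^*+\log\hat\Pi(\sigma)-\sum_i\psi(R_i)+O(N/M).$$

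Taking the mean under $\Pi$,

$${\rm KL}(\Pi\,\|\,\hat\Pi)+\sum_i\mathbb E_\Pi\psi(R_i)=\Phi^*-\log Z_M+O(N/M).$$

The left side is nonnegative. With (11), this proves $|\log Z_M-\Phi^*|\le CN/M$, and it shows that the left side is at most $CN/M$.

We have $\hat\Pi(\sigma_i=0\mid\sigma_1,\dots,\sigma_{i-1})=y_i/R_i$. Moreover, $(y_i/R_i-y_i)^2\le(R_i-1)^2\le C\psi(R_i)$, because $y_i\le R_i\le1+\rho$. The chain rule for relative entropy and Pinsker's inequality now give, for every ordering,

$$\sum_i\mathbb E_\Pi\big(\Pi(\sigma_i=0\mid\sigma_1,\dots,\sigma_{i-1})-y_i\big)^2\le\frac{CN}M. \tag{12}$$

*3) Concentration of the idle fractions.* Partition the devices into $B=\lceil4\rho\gamma\rceil$ classes so as to minimize the number of edges inside classes. Each device then has at most $\gamma M/B$ neighbors in its own class. Fix a class $V$ and condition on $\sigma_{V^c}$.

Consider the dynamics in which each device of $V$ resamples its coordinate from its conditional law at rate one. Call two configurations adjacent if they differ in one coordinate, which is $0$ in one of them, and use the resulting path metric. For adjacent configurations, resampling the differing device removes the difference. Resampling a neighbor creates a difference with probability at most $\rho/M$, and increases the distance by at most two.

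Since $2(\gamma M/B)(\rho/M)\le\frac12$, path coupling gives contraction at rate $\frac12$. For a reversible chain, contraction at a given rate implies a spectral gap at least that large [21, Theorems 13.1 and 14.6]. Hence, for every function $f$,

$${\rm Var}(f\mid\sigma_{V^c})\le2\sum_{j\in V}\mathbb E\big[{\rm Var}(f\mid\sigma_{-j})\mid\sigma_{V^c}\big].$$

For $i\in V$, apply this to $Y_i=\Pi(\sigma_i=0\mid\sigma_{-i})=1/(1+\rho_ia_i)$. It depends on at most $\gamma M$ coordinates, and each changes it by at most $\rho/M$. So ${\rm Var}(Y_i\mid\sigma_{V^c})\le C/M$.

The conditional mean of $Y_i$ is $\Pi(\sigma_i=0\mid\sigma_{V^c})$. Use (12) with the devices of $V$ placed last. Jensen's inequality then gives

$$\sum_{i\in V}\mathbb E_\Pi\big(\Pi(\sigma_i=0\mid\sigma_{V^c})-y_i\big)^2\le CN/M .$$

Summing over the $B$ classes yields $\sum_i\mathbb E_\Pi(Y_i-y_i)^2\le CN/M$. By (4), $|a_i-a_i^*|\le C|Y_i-y_i|$, which proves the concentration bound.

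*4) The AoI.* We have $a_i^*\ge(1+\rho/M)^{-|\Gamma_i|}\ge e^{-\rho(\gamma+1)}$, so we may assume $a_0\le a_i^*$. Apply Lemma 5 with the constant $b=a_i^*$, and let $T\to\infty$. The network chain is finite and irreducible, so

$$|\bar\Delta_i-F_i(a_i^*)|\le C\big(\mathbb E_\Pi(a_i-a_i^*)^2\big)^{1/2}.$$

Averaging over $i$ completes the proof. ∎

### F. Proof of Theorem 3

Choose the time unit so that $\mu p=1$. Let $\mathcal G$ be the conflict graph of the cells, and let $\Gamma_u$ be the closed neighborhood of cell $u$ in $\mathcal G$. Cell $u$ has $n_uM$ devices, where $n_u\ge1$ and $\sum_{v\in\Gamma_u}n_v\le\gamma+1$. For a law $\nu$ on the independent sets of $\mathcal G$, put

$$\theta_u=\nu(u\in I),\qquad f(x)=\tfrac12\big(x+\tfrac1x\big),\qquad \Psi(\nu)=\sum_un_uf(\theta_u/n_u).$$

*1) Lower bound.* Fix $v\ge1$, and put $\vartheta=(v^2-1)/2$. Let $h(z)=vz-z^2/2$ for $z\le v-1$, and let $h(z)=\vartheta+z-(v-1)$ otherwise. Checking the two ranges shows that, for $\chi\in\{0,1\}$,

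$$z+\vartheta\chi+h'(z)-\chi h(z)\ge v .$$

Let $\chi$ indicate that device $i$ is transmitting. Then $h'-\chi h$ is the drift of $h(\Delta_i)$. If $x_i(T)$ is the expected fraction of $[0,T]$ in which $i$ transmits, we get

$$\bar\Delta_i(T)+\vartheta x_i(T)+\frac{\mathbb Eh(\Delta_i(T))}T\ge v .$$

Assume that the lower limit of the network average is finite. Take a sequence of horizons that attains it and along which all time averages converge. The last term on the left tends to zero, since $h(z)\le vz$ and $\Delta_i(T)^2/2\le\int_0^T\Delta_i\,dt$. Optimizing over $v$ shows that the limiting AoI of device $i$ is at least $f(x_i)$.

Let $\nu$ be the limiting time-averaged law of the set of cells that use a uniformly random channel. The mean of $x_i$ over cell $u$ is $\theta_u/n_u$. By convexity of $f$,

$$\bar\Delta_{\rm opt}\ge\frac MN\min_\nu\Psi(\nu)\ge1. \tag{13}$$

*2) A nearly optimal law with bounded fugacities.* Fix $\delta>0$, and let $\nu$ minimize $\Psi(\nu)-\delta H(\nu)$. Since $0\le H(\nu)\le|\mathcal G|\log2$ and $\Psi\ge|\mathcal G|$,

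$$\Psi(\nu)\le(1+\delta)\min\Psi. \tag{14}$$

All $\theta_u$ are positive, so $\Psi$ is smooth at $\nu$, and the entropy term forces full support. The Lagrange conditions show that $\nu$ is a hard-core law whose fugacities $\Lambda_u$ satisfy

$$\log\Lambda_u=\frac1{2\delta}\Big(\frac{n_u^2}{\theta_u^2}-1\Big)\ge0 .$$

Let $\omega$ be the largest $\log\Lambda_u$, attained at $u$. The last display gives $\theta_v\log\Lambda_v\le n_v\sqrt{\omega/(2\delta)}$ for every $v$.

The law $\nu$ maximizes $H(I)+\mathbb E\sum_{v\in I}\log\Lambda_v$ among random independent sets. Replacing $I$ by $(I\setminus\Gamma_u)\cup\{u\}$ loses at most $|\Gamma_u|\log2$ in entropy. Hence

$$\omega\le\sum_{v\in\Gamma_u}(\theta_v\log\Lambda_v+\log2)\le(\gamma+1)\Big(\sqrt{\omega/(2\delta)}+\log2\Big).$$

So $\omega$ is bounded in terms of $\gamma$ and $\delta$ alone.

*3) Realization by CSMA.* Put

$$y_u=1-\frac{\theta_u}{n_u}\ge\frac1{1+\Lambda_u},\qquad \rho_u=\frac{\Lambda_u}{n_uy_u},\qquad K=\lceil1/\delta\rceil .$$

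Let the devices of cell $u$ probe at rate $K\rho_u$. They are gated, with $\rho_i=\rho_u$, and they satisfy the assumptions of Section II with $\kappa$ depending only on $\gamma$ and $\delta$.

With $y_i=y_u$, the device fugacities in (3) are $\zeta_i=\Lambda_u/(n_uM)$. They induce the law $\nu$ on cells, and each device of cell $u$ has marginal $\theta_u/(n_uM)$. Thus (4) holds, and this $y$ is the minimizer of (3). At $a_i^*$, the decoupled device is therefore in service for a fraction $x=1-y_u=\theta_u/n_u$ of the time.

Its time $X$ between deliveries is the sum of a unit exponential and an independent Erlang-$K$ variable of mean $(1-x)/x$. Therefore

$$F_i(a_i^*)=\frac{\mathbb EX^2}{2\mathbb EX}=f(x)+\frac{(1-x)^2}{2Kx}\le(1+\delta)f(x).$$

Theorem 2, (13) and (14) now give

$$\frac1N\sum_i\bar\Delta_i\le\Big((1+\delta)^2+\frac{C(\gamma,\delta)}{\sqrt M}\Big)\bar\Delta_{\rm opt}.$$

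Choose $\delta$ small, and then $M_0$ large. ∎

## References

[1] B. Zhou and W. Saad, "Performance analysis of age of information in ultra-dense Internet of Things (IoT) systems with noisy channels," arXiv:2012.05109, 2020.

[2] A. Maatouk, M. Assaad, and A. Ephremides, "On the age of information in a CSMA environment," *IEEE/ACM Trans. Netw.*, 2020.

[3] B. Zhou and W. Saad, "Age of information in ultra-dense IoT systems: Performance and mean-field game analysis," arXiv preprint, 2020.

[4] Z. Jiang, "Analyzing age of information in multiaccess networks by fluid limits," arXiv:2012.13663, 2020.

[5] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612, 2026.

[6] V. Tripathi, N. Jones, and E. Modiano, "Fresh-CSMA: A distributed protocol for minimizing age of information," arXiv:2212.03087, 2022.

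[7] J.-W. Cho, J.-Y. Le Boudec, and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," arXiv:1106.6328, 2011.

[8] R. Boorstyn, A. Kershenbaum, B. Maglaris, and V. Sahin, "Throughput analysis in multihop CSMA packet radio networks," *IEEE Trans. Commun.*, 1987.

[9] S. C. Liew, J. Zhang, C.-K. Chau, and M. Chen, "Analysis of frequency-agile CSMA wireless networks," arXiv:1007.5255, 2010.

[10] A. Zocca, "Temporal starvation in multi-channel CSMA networks: An analytical framework," arXiv:1808.03602, 2018.

[11] P.-K. Huang and X. Lin, "Improving the delay performance of CSMA algorithms: A virtual multi-channel approach," in *Proc. IEEE INFOCOM*, 2013.

[12] F. Cecchi, S. C. Borst, J. S. H. van Leeuwaarden, and P. A. Whiting, "Mean-field limits for large-scale random-access networks," arXiv:1611.09723.

[13] G. E. Crooks, "Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences," *Phys. Rev. E*, 1999.

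[14] D. Angeli, "Systems with counterclockwise input-output dynamics," *IEEE Trans. Autom. Control*, 2006.

[15] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, "Locally stationary distributions: A framework for analyzing slow-mixing Markov chains," in *Proc. IEEE FOCS*, 2024.

[16] J. Kahn, "Asymptotics of the list-chromatic index for multigraphs," *Random Struct. Algorithms*, 2000.

[17] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, 1997.

[18] J. Blikstad, O. Svensson, R. Vintan, and D. Wajc, "Online edge coloring is (nearly) as easy as offline," in *Proc. ACM STOC*, 2024.

[19] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

[20] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, 2019.

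[21] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
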